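\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\textsf{SOS-Convex Polynomial Programs:\\ The Cost of Convex Degree Reduction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper shows that the degree of a convex polynomial program cannot be lowered at polynomial cost if convexity is to be kept. For every even $d$, it exhibits one SOS-convex constraint of degree $d+2$ on $n\times n$ matrices whose approximation within any constant factor requires $\exp(\Omega(n^{1/6}))$ convex polynomial constraints of degree $d$, however many variables are added. Second-order, exponential and power cones do not help. In particular, the semidefinite programming (SDP) formulations of robust SOS-convex programs cannot be replaced by second-order cone formulations of polynomial size. For every orthogonally invariant matrix norm, the best approximation available in degree $d$ is determined up to logarithmic factors, and a single SOS-convex constraint achieves it. The method also gives unconditional limits for convex polynomial programming as a whole: in any fixed degree, the cut polytope and its SDP relaxation need $\exp(\Omega(n^{1/3}))$ constraints, and relaxations of polynomial size cannot improve on the trivial factor $2$ for Max-Cut.
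\end{abstract}

\section{Introduction}

Our starting point is the model problem
\begin{equation*}
\begin{array}{crl}
(P) & \inf & c^Tx \\
    & \mbox{s.t.} & g_i(x)\leq 0,\ i=1,\ldots,m,
\end{array}
\end{equation*}
in which every $g_i$ is a convex polynomial. If the $g_i$ are quadratic, $(P)$ is a second-order cone program, and it remains one under polytopic or restricted ellipsoidal data uncertainty \cite{GI}. If they are SOS-convex, $(P)$ has an exact SDP formulation \cite{HN,Las}. Jeyakumar, Li and Vicente-P\'erez \cite{JLV} proved that SDP exactness survives under the same two kinds of uncertainty.

In Section 2 of \cite{JLV}, the authors observe that new variables turn any polynomial program into a quadratic one, but that convexity may be lost on the way. The observation concerns one substitution, and it leaves room for better ones. There is some evidence that better ones exist. Scheiderer proved that every closed convex semialgebraic set in the plane is second-order cone representable \cite{Sch21}, and this covers all separable convex polynomials. He proved the same for compact convex semialgebraic sets of any dimension with smooth, positively curved boundary \cite{Sch25}. Second-order cones, in turn, have small polyhedral approximations \cite{BN01}.

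This leads to a basic question. Does the degree add to the expressive power of convex programs, or can every convex polynomial program be rewritten at polynomial cost as a convex program of degree two, or four? The same question arises for the robust counterparts which \cite{JLV} does not cover, such as the ellipsoidal counterpart of a quadratic constraint in \cite{BN98}. It has gained interest from the polynomial-time algorithm of Slot, Steurer and Wiedmer \cite{SSW} for minimizing an arbitrary convex polynomial over a polyhedron.

The known lower bounds for extended formulations do not answer it. Linear programs need exponential size for the cut polytope \cite{FMPTW} and for approximating certain spectrahedra \cite{BFPS}. Fawzi \cite{Faw} and Song and Parrilo \cite{SP} proved such bounds for approximating the semidefinite cone by linear programs and by small semidefinite blocks. A convex quartic in many variables is covered by none of these results. The bounds of Lee, Raghavendra and Steurer \cite{LRS} apply to all SDPs, and for that reason cannot separate two classes that both have small SDP formulations. They also leave out convex polynomials that are not SOS-convex. Saunderson's obstruction \cite{Sau} applies to general cones, but it concerns exact representations of neighborly sets. We know of no earlier superpolynomial lower bound for approximate formulations by general convex polynomials of degree four or more.

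The paper makes three contributions. In all of them the auxiliary variables are free of charge, and the competing polynomials need only be convex.

\smallskip
I. We prove that the degrees form a strict hierarchy (Theorem \ref{thm:hier}). For even $d$, the SOS-convex constraint
\[
\tr\big((X^TX)^{d/2+1}\big)\le 1,\qquad X\in\R^{n\times n},
\]
of degree $d+2$ needs $\exp(\Omega(n^{d/(3d+6)}))$ constraints of degree $d$ for any constant-factor approximation. For fixed $d\ge 4$, the best approximation factor available with $\exp(n^{1/6})$ constraints is, up to a constant, the one available with a single constraint.

\smallskip
II. We determine, up to logarithmic factors, how well the unit ball of any orthogonally invariant matrix norm can be approximated in degree $d$ (Theorem \ref{thm:inv}). It follows that two standard robust counterparts with small SDP formulations lie far outside the classes of \cite{JLV}, in every fixed degree.

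\smallskip
III. We show that convex polynomial programs cannot replace SDPs in combinatorial optimization. Every set between the cut polytope and its SDP relaxation needs $\exp(\Omega(n^{1/3}))$ constraints of any fixed degree (Corollary \ref{cor:cut}). Relaxations of Max-Cut with fixed degree and polynomially many constraints have integrality gap at least $2-o(1)$ (Theorem \ref{thm:maxcut}). For linear programs, the last statement is due to Chan, Lee, Raghavendra and Steurer \cite{CLRS}.

\medskip
\noindent The paper is organized as follows. Section 2 attaches two seminorms to each constraint of a formulation and proves estimates for them that do not depend on the number of variables. Section 3 derives the hierarchy and the result on matrix norms. Section 4 treats robust counterparts and Max-Cut.

\section{Geometry of Convex Polynomial Formulations}

We first fix the notation and the model. Throughout, $d\ge2$ is even, $m\ge 1$, and
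\[
\ell:=\log(em).
\]
From now on $c$ and $C$ denote positive absolute constants, whose values may change from line to line. The Euclidean norm is $|\cdot|$. For $X\in\R^{n\times n}$ with singular values $\sigma_1(X)\ge\cdots\ge\sigma_n(X)$, the Schatten norm $\|X\|_p$ is the $p$-norm of the vector of singular values, and $B_p^n$ is its unit ball. The symbols $\varepsilon_j$ and $\gamma_j$ stand for independent uniform signs and independent standard Gaussian variables, and $G$ is a matrix with independent standard Gaussian entries. A polynomial $f$ is SOS-convex if $h^T\nabla^2f(x)h$ is a sum of squares in $(x,h)$.

\begin{definition}[{\bf Formulations of degree $d$}]\label{def:form}
A set $K$ has a $(d,m)$-formulation if $K=\pi(F)$, where $\pi$ is an affine map and $F\subset\R^M$ is the solution set of at most $m$ constraints, each of one of the following kinds:
\begin{enumerate}
\item[{\rm (a)}] $g(w)\le0$, where $g$ is a convex polynomial on $\R^M$ of degree at most $d$;
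\item[{\rm (b)}] $Aw+b\in\mathcal C$, where $\mathcal C$ is a proper cone having a logarithmically homogeneous self-concordant barrier with parameter $\vartheta\le d^3$.
\end{enumerate}
For the unit ball $B$ of a norm, $\alpha_{d,m}(B)$ is the infimum of the numbers $\alpha$ such that some $K$ with $B\subset K\subset\alpha B$ has a $(d,m)$-formulation.
\end{definition}

There is no restriction on $M$, on the coefficients, or on the dimensions of the cones. Linear equations cost nothing, since their solution set can be parameterized. So affine images and affine sections of $K$ again have $(d,m)$-formulations. Kind (b) includes second-order cones of any dimension, the three-dimensional exponential and power cones, and linear matrix inequalities of order at most $d^3$. We admit it to strengthen the lower bounds. Our upper bounds use only kind (a).

We use the following classical facts.

\begin{enumerate}
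\item[(F1)] (Chebyshev and the Markov brothers; see \cite{Riv}.) Let $q$ be a univariate polynomial of degree at most $d$ with $|q|\le1$ on $[-1,1]$, and let $T_d$ be the Chebyshev polynomial. Then $|q(t)|\le T_d(|t|)\le(2|t|)^d$ for $|t|\ge1$. Moreover $|q'|\le d^2$ on $[-1,1]$, and $|q^{(k)}(0)|\le d^k$ for all $k$.

\item[(F2)] (\cite[Chapter 2]{NN}.) Let $\Phi$ be a barrier as in (b), let $y^*\in\operatorname{int}\mathcal C$ and put $R=\nabla^2\Phi(y^*)^{1/2}$. Then $-\nabla\Phi(y^*)^Ty^*=\vartheta$. If $|Rh|\le1$, then $y^*+h\in\mathcal C$. If $y\in\mathcal C$, then $|Ry|\le-\nabla\Phi(y^*)^Ty$.

\item[(F3)] (Hypercontractivity; see \cite{OD}.) On $\{\pm1\}^r$ with the uniform measure, write $\chi_S(x)=\prod_{j\in S}x_j$ and $\hat s(S)=\E[s\chi_S]$. For $0<\rho\le1$, the operator $\mathcal N_\rho s=\sum_S\rho^{|S|}\hat s(S)\chi_S$ has a nonnegative kernel, and $\|\mathcal N_\rho s\|_{L^2}\le\|s\|_{L^{1+\rho^2}}$.

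\item[(F4)] (See \cite{LT}.) An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2t}$ with probability at most $e^{-t}$. For a seminorm $N$ and a centered Gaussian vector $\Gamma$, the mean $\E N(\Gamma)$ is monotone in the covariance of $\Gamma$. Also $\E N(\sum\varepsilon_jy_j)\le\sqrt{\pi/2}\,\E N(\sum\gamma_jy_j)$.

\item[(F5)] (Talagrand's comparison theorem \cite[Section 2.1]{Tal}.) Let $\mathcal A\subset\R^{n\times n}$ be compact. Let $(\xi_A)_{A\in\mathcal A}$ be a continuous process such that $\Pr(|\xi_A-\xi_{A'}|>u\|A-A'\|_2)\le2e^{-u^2}$ for all $u>0$. Then $\E\sup_{A,A'}|\xi_A-\xi_{A'}|\le C\,\E\sup_A\langle A,G\rangle$.
\end{enumerate}

We also recall that an $n\times n$ matrix with independent Gaussian or sign entries has expected spectral norm at most $C\sqrt n$. As $\|G\|_1\ge\|G\|_2^2/\|G\|_\infty$, this gives
\begin{equation}\label{eq:nuc}
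\Pr\big(\|G\|_1\ge cn^{3/2}\big)\ge 1/2 .
\end{equation}

We say that a seminorm $N$ \emph{has cotype $q$} if, for all finite families of vectors $y_j$,
\[
\Big(\sum_jN(y_j)^q\Big)^{1/q}\le 51\,\E N\Big(\sum_j\varepsilon_jy_j\Big).
\]
The constant is fixed for convenience. It is known in Banach space theory that separating polynomials force type and cotype; see Deville \cite{Dev}. We need a version for inhomogeneous convex polynomials, with constants that depend on the degree alone.

\begin{lemma}[{\bf Type \& cotype of convex polynomials}]\label{lem:poly}
Let $D\ge0$ be a convex polynomial of degree at most $d$ with $D(0)=0$. Put $P(h)=D(h)+D(-h)$, and let the seminorm $N$ be the gauge of $\{P\le1\}$. Then:
\begin{enumerate}
\item[{\rm (i)}] $D(h)\le N(h)$ if $N(h)\le1$, and $N(h)^2\le d^4(1+16D(h))$ for all $h$;
\item[{\rm (ii)}] $\E N(\sum_j\gamma_jy_j)\le5d\,(\sum_jN(y_j)^2)^{1/2}$ for all finite families $y_j$;
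\item[{\rm (iii)}] $N$ has cotype $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $P$ is even, convex and nonnegative. It vanishes at $0$ and equals $1$ on $\{N=1\}$. Hence
\begin{equation}\label{eq:PN}
P\le N\ \mbox{ on }\{N\le1\},\qquad P\ge N\ \mbox{ on }\{N\ge1\}.
\end{equation}

(i) The first claim follows from \eqref{eq:PN}. For the second we may assume that $\lambda:=N(h)\ge d^2$. Let $q(t)=D(th/\lambda)$, so that $0\le q\le D(h)$ on $[0,\lambda]$. Since $T_d(1+2/d^2)\le\cosh2<4$, (F1) gives $|q|\le4D(h)$ on $[-1,\lambda]$. Two applications of the derivative bound in (F1), rescaled to this interval, give $|q''|\le16d^4D(h)/\lambda^2$ there. The claim follows because
\[
1=q(1)+q(-1)-2q(0)\le\max_{[-1,1]}|q''|.
\]

(ii) Let $P_k$ be the homogeneous part of $P$ of degree $k$, and let $L_k$ be its symmetric $k$-linear form. Applying (F1) on lines through the origin, we get $|P_k(h)|\le d^kN(h)^k/k!$. The polarization formula
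$k!\,L_k(h_1,\ldots,h_k)=\E[\varepsilon_1\cdots\varepsilon_kP_k(\sum_j\varepsilon_jh_j)]$
and the bound $k^k/k!\le e^k$ then give
\[
|L_k(h_1,\ldots,h_k)|\le\frac{(ed)^k}{k!}\,N(h_1)\cdots N(h_k).
\]
Suppose that $\sum_jN(y_j)^2\le(ed)^{-2}$, and put $\Gamma=\sum_j\gamma_jy_j$. By Wick's formula,
\[
\E P_{2k}(\Gamma)=\frac{(2k)!}{2^kk!}\sum_{j_1,\ldots,j_k}L_{2k}(y_{j_1},y_{j_1},\ldots,y_{j_k},y_{j_k})\le\frac1{2^kk!}.
\]
Thus $\E P(\Gamma)\le e^{1/2}-1$. By \eqref{eq:PN} we have $N\le1+P$, so $\E N(\Gamma)\le e^{1/2}$. Homogeneity and $e^{3/2}<5$ give (ii).

(iii) We first show that
\begin{equation}\label{eq:uc}
\tfrac12\big(P(x+y)+P(x-y)\big)-P(x)\ge\big(N(y)/6\big)^d\qquad\mbox{if }N(x),N(y)\le1 .
\end{equation}
Let $q(t)$ be the left-hand side with $ty$ in place of $y$. It is even and convex with $q(0)=0$, so $0\le q\le q(1)$ on $[-1,1]$. We may assume that $N(y)>0$. For $t=3/N(y)$ we have $N(x\pm ty)\ge2$, and so $q(t)\ge1$ by \eqref{eq:PN}. On the other hand, $q(t)\le(2t)^dq(1)$ by (F1). This proves \eqref{eq:uc}.

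Now let $M_j=\sum_{i\le j}\varepsilon_iy_i$ for $0\le j\le k$, and suppose that $\E N(M_k)\le1/2$. Then $N(y_j)\le1/2$, since $y_j=\E[\varepsilon_jM_k]$. Let $\tau$ be the first $j$ with $N(M_j)>1$, and put $\tau=k$ if there is none. Doob's inequality gives $\Pr(\tau\ge j)\ge1/2$ for all $j\le k$. Also $N(M_\tau)\le3/2$, so $P(M_\tau)\le3^d$ by (F1). Using \eqref{eq:uc}, we obtain
\[
3^d\ge\E P(M_\tau)=\sum_{j=1}^k\E\big[\mathbf 1_{\tau\ge j}\,(P(M_j)-P(M_{j-1}))\big]\ge\frac12\sum_{j=1}^k\big(N(y_j)/6\big)^d .
\]
So $(\sum_jN(y_j)^d)^{1/d}\le18\sqrt2$, and (iii) follows by homogeneity.
\end{proof}

The case $d=2$ shows that every Euclidean seminorm has cotype $2$.

The next theorem is our main tool. It finds a feasible point around which every constraint leaves room in the directions of the Fourier coefficients of a given family of feasible points. Its estimate for $H_i$ is a primal form of the hypercontractivity arguments of \cite{Faw,SP}. Its estimate for $N_i$ handles the nonlinear terms.

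\begin{theorem}[{\bf Local seminorms of a formulation}]\label{thm:local}
Let $F$ be the solution set of $m$ constraints as in Definition \ref{def:form}, and let $z:\{\pm1\}^r\to F$ be any map. Let $Q$ be the convex hull of its values, and let $V$ be the span of the vectors $\hat z(S)$, $S\ne\emptyset$. Then there exist $z^*\in Q$ and seminorms $H_i,N_i$ on $V$, $i=1,\ldots,m$, such that:
\begin{enumerate}
\item[{\rm (i)}] $z^*+h$ satisfies the $i$th constraint whenever $h\in V$, $H_i(h)\le1$ and $N_i(h)\le1$;
\item[{\rm (ii)}] $H_i$ has cotype $2$, and $N_i$ has cotype $d$;
\item[{\rm (iii)}] if $\mathcal S$ is a family of sets of the same size $j\ge1$ and $\Gamma=\sum_{S\in\mathcal S}\gamma_S\hat z(S)$, then
\[
\E H_i(\Gamma)\le6d^3\ell^{j/2},\qquad \E N_i(\Gamma)\le60d^3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume first that every constraint holds strictly on $Q$.

\smallskip
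\emph{The center.} Put $\psi_i(w)=\log(-g_i(w))$ for a constraint of kind (a), and $\psi_i(w)=-\Phi_i(A_iw+b_i)/\vartheta_i$ for one of kind (b). Let $\bar z=\E z$. Choose $z^*=\frac12(\bar z+z')$, with $z'\in Q$, to maximize $\sum_i\psi_i$ over the compact convex set $\frac12(\bar z+Q)$. Define the affine functions
\[
s_i(w)=1+\nabla\psi_i(z^*)^T(w-z^*).
\]

\emph{The seminorms.} For kind (a), rescale $g_i$ so that $g_i(z^*)=-1$. Then
\[
g_i(z^*+h)=D_i(h)-s_i(z^*+h),
\]
where $D_i(h)=g_i(z^*+h)-g_i(z^*)-\nabla g_i(z^*)^Th$ satisfies the hypotheses of Lemma \ref{lem:poly}. In particular,
\begin{equation}\label{eq:Ds}
0\le D_i(w-z^*)\le s_i(w)\qquad\mbox{for all }w\in Q.
\end{equation}
Let $N_i$ be twice the seminorm of that lemma, and let $W_i=2s_i$. For kind (b), let $N_i=0$ and $W_i(w)=R_i(A_iw+b_i)$, where $R_i$ is the matrix of (F2) at $y^*=A_iz^*+b_i$. In this case (F2) shows that $\vartheta_is_i(w)=-\nabla\Phi_i(y^*)^T(A_iw+b_i)$.

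For both kinds, $W_i$ is an affine map into a Euclidean space, and
\begin{equation}\label{eq:Ws}
|W_i(w)|\le d^3s_i(w)\qquad\mbox{for all }w\in Q.
\end{equation}
Put $H_i(h)=|W_i(z^*+h)-W_i(z^*)|$. Lemma \ref{lem:poly} gives (ii). Property (i) follows from (F2) for kind (b). For kind (a), its hypotheses imply $D_i(h)\le\frac12\le s_i(z^*+h)$, as required.

\smallskip
\emph{The estimates.} Each $s_i$ is nonnegative on $Q$, and $s_i(\bar z)+s_i(z')=2$. First-order optimality of $z^*$ gives $\sum_is_i(w)\le\sum_is_i(z')\le2m$ for all $w\in Q$. Therefore
\begin{equation}\label{eq:slack}
\E\,s_i(z)\le2,\qquad 0\le s_i(z(x))\le2m\quad\mbox{for all }x.
\end{equation}
With $\rho^2=1/\ell$, this implies $\|s_i\circ z\|_{L^{1+\rho^2}}\le2m^{\rho^2}\le2e$. Parseval's identity, \eqref{eq:Ws} and (F3) now give
\[
\rho^{2j}\sum_{S\in\mathcal S}H_i(\hat z(S))^2\le\E|\mathcal N_\rho(W_i\circ z)|^2\le d^6\,\|\mathcal N_\rho(s_i\circ z)\|_{L^2}^2\le(2ed^3)^2 .
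\]
The sum on the left equals $\E H_i(\Gamma)^2$. This proves the first bound in (iii).

For the second bound only kind (a) matters. By Bessel's inequality,
\[
\sum_{S\in\mathcal S}\hat z(S)\hat z(S)^T\preceq\E\big[(z-z^*)(z-z^*)^T\big].
\]
The left side is the covariance of $\Gamma$. The right side is the covariance of the Gaussian vector $2^{-r/2}\sum_x\gamma_x(z(x)-z^*)$. So (F4), Lemma \ref{lem:poly}, \eqref{eq:Ds} and \eqref{eq:slack} yield
\[
\E N_i(\Gamma)\le5d\,\big(\E N_i(z-z^*)^2\big)^{1/2}\le10d^3\big(1+16\,\E s_i(z)\big)^{1/2}\le60d^3 .
\]

\emph{Removing strictness.} In general, take $\delta>0$ and $e_i\in\operatorname{int}\mathcal C_i$. The constraints $g_i(w)-\delta\le0$ and $A_iw+b_i+\delta e_i\in\mathcal C_i$ hold strictly on $Q$, so the above applies to them. By (iii) with $\mathcal S=\{S\}$, the resulting seminorms are bounded on a spanning set of $V$, uniformly in $\delta$. Hence, along some sequence $\delta\to0$, the centers converge in $Q$ and the seminorms converge uniformly on bounded subsets of $V$. Properties (ii) and (iii) pass to the limit. Property (i) passes to the limit when $H_i(h)<1$ and $N_i(h)<1$, and then holds as stated because each constraint defines a closed set.
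\end{proof}

We next compare a Gaussian matrix with a random matrix of rank one. Comparisons of this kind underlie Pisier's property $(\alpha)$, which the Schatten classes fail for $p\ne2$ \cite{Pis}. The deviation estimate is of the kind studied in \cite{ALM}, and we include a short proof.

\begin{lemma}[{\bf Gaussian \& rank-one matrices}]\label{lem:rank}
Let $N$ be a seminorm of cotype $q\ge 2$ on $\R^{n\times n}$, let $\omega=\E N(G)$, and let $a,b$ be independent standard Gaussian vectors in $\R^n$. For every $t\ge1$, each of the bounds
\[
N(G)\le C\sqrt t\,\omega,\qquad N(ab^T)\le C\big(n^{1/2-1/q}+t\big)\,\omega
\]
holds with probability at least $1-3e^{-t}$.
\end{lemma}

\begin{proof}
Covariance comparison gives $N(Y)\le\sqrt{\pi/2}\,\omega\|Y\|_2$ for all $Y$, and $\E N(ub^T)\le\omega|u|$ for all $u\in\R^n$. The first bound follows by Gaussian concentration.

We next estimate $\E N(ab^T)$. In the polar decomposition $G=OS$, the factor $O$ is Haar distributed on the orthogonal group and is independent of $S$. By invariance and \eqref{eq:nuc}, $\E S=\lambda I$ with $\lambda\ge c\sqrt n$. Jensen's inequality gives $\E N(O)\le C\omega/\sqrt n$. Let $u_j$ and $v_j$ be the columns of two independent Haar matrices. Then $\sum_j\varepsilon_ju_jv_j^T$ is Haar distributed, and so
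\[
n^{1/q}\,\E N(u_1v_1^T)\le\E\Big(\sum_jN(u_jv_j^T)^q\Big)^{1/q}\le51\,\E N(O).
\]
Consequently $\E N(ab^T)=(\E|a|)^2\,\E N(u_1v_1^T)\le Cn^{1/2-1/q}\omega$.

For the deviation, consider the seminorms
\[
\phi(u)=\E N(ub^T),\qquad \psi(u)=\max_{|v|=1}N(uv^T).
\]
Both are $C\omega$-Lipschitz. Write $N(Y)=\max_{A\in\mathcal A}\langle A,Y\rangle$ with $\mathcal A$ compact and $0\in\mathcal A$. Then $\psi(a)=\max_{A\in\mathcal A}|A^Ta|$. The increments of $A\mapsto|A^Ta|$ are bounded by $|(A-A')^Ta|$, whose mean and Lipschitz constant are at most $\|A-A'\|_2$. So (F5) applies to $\xi_A=c|A^Ta|$, and gives $\E\psi(a)\le C\omega$.

Apply Gaussian concentration to $\phi(a)$, to $\psi(a)$, and, conditionally on $a$, to $N(ab^T)$. With probability at least $1-3e^{-t}$ we get
\[
\phi(a)\le\E N(ab^T)+C\sqrt t\,\omega,\qquad\psi(a)\le C\sqrt t\,\omega,\qquad N(ab^T)\le\phi(a)+\sqrt{2t}\,\psi(a).
\]
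Together these give the second bound.
\end{proof}

\section{Size of Convex Reformulations}

In this section we show that a set with a small formulation which contains certain matrices must also contain certain much larger ones. We then apply this to matrix norms.

\begin{theorem}[{\bf Points forced by a small formulation}]\label{thm:forced}
Let $K\subset\R^{n\times n}$ have a $(d,m)$-formulation.
\begin{enumerate}
\item[{\rm (i)}] If $K\supset B_\infty^n$, then $K$ contains a matrix $X$ of rank one with
\[
\|X\|_\infty\ge c\,d^{-3}\min\big\{n^{1/d},\ n^{1/2}\ell^{-3/2}\big\}.
\]
\item[{\rm (ii)}] If $K$ contains $uv^T$ for all $u,v\in\{\pm1\}^n$, then $K$ contains a matrix $X$ with
\[
\|X\|_1\ge c\,d^{-3}\,n^{3/2}\ell^{-3/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $K=\pi(F)$, let $\pi'$ be the linear part of $\pi$, and put $t=\log(24m)$.

(i) Choose an absolute constant $C_0$ such that a uniform matrix $x\in\{\pm1\}^{n\times n}$ satisfies $\|x\|_\infty\le C_0\sqrt n$ with probability $p_0\ge1/2$. Put $X(x)=x/(C_0\sqrt n)$ on this event and $X(x)=0$ otherwise. For each $x$ choose $z(x)\in F$ with $\pi(z(x))=X(x)$, and apply Theorem \ref{thm:local}. Define the linear map
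\[
Z(Y)=\sum_{j,k}Y_{jk}\,\E[z(x)x_{jk}]\in V.
\]
The event above is invariant under sign changes of rows and of columns. Hence $\E[X(x)x_{jk}]=p_0e_je_k^T/(C_0\sqrt n)$, and so $\pi'Z(Y)=p_0Y/(C_0\sqrt n)$.

Apply Lemma \ref{lem:rank} to the $2m$ seminorms $H_i\circ Z$ and $N_i\circ Z$. Their Gaussian means are bounded by Theorem \ref{thm:local}(iii) with $j=1$. With probability at least $3/4$, all their values at $ab^T$ are at most
\[
\Lambda:=Cd^3\big(n^{1/2-1/d}+\ell^{3/2}\big).
\]
Also $|a||b|\ge cn$ with probability at least $1/2$. Fix $a,b$ with both properties. By Theorem \ref{thm:local}(i), the point $z^*+Z(ab^T)/\Lambda$ lies in $F$, so its image lies in $K$. Since $\pi(z^*)\in B_\infty^n$, the point $-\pi(z^*)$ also lies in $K$. The midpoint of these two points of $K$ is
\[
X=\frac{p_0}{2C_0\sqrt n\,\Lambda}\,ab^T ,
\]
and $\|X\|_\infty\ge c\sqrt n/\Lambda$. This proves (i).

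(ii) For $(u,v)\in\{\pm1\}^{2n}$ choose $z(u,v)\in F$ with $\pi(z(u,v))=uv^T$, and apply Theorem \ref{thm:local}. Put $Z(Y)=\sum_{j,k}Y_{jk}\,\E[z(u,v)u_jv_k]$, so that $\pi'Z(Y)=Y$. We use Theorem \ref{thm:local}(iii) with $j=2$ and the first bound of Lemma \ref{lem:rank}. With probability at least $3/4$, all $2m$ seminorms of $Z(G)$ are at most $\Lambda:=Cd^3\ell^{3/2}$. In that case $\pi(z^*)+G/\Lambda\in K$. The convex hull of the matrices $uv^T$ is symmetric, so $-\pi(z^*)\in K$, and hence $G/(2\Lambda)\in K$. Now \eqref{eq:nuc} completes the proof.
\end{proof}

\subsection{The hierarchy of degrees}

For even $p$, let $f_p(X)=\tr((X^TX)^{p/2})=\|X\|_p^p$, so that $B_p^n=\{f_p\le1\}$. The following fact is known; see \cite{KMN} for general trace-convex polynomials.

\begin{lemma}[{\bf SOS-convexity of trace powers}]\label{lem:sos}
For every even $p\ge2$, the polynomial $f_p$ is SOS-convex.
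\end{lemma}

\begin{proof}
We have $2f_p(X)=\tr Y^p$ with $Y=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, so it suffices to treat $\tr Y^p$ on symmetric matrices. Let $L$ and $R$ be left and right multiplication by $Y$. These are commuting self-adjoint operators on the space of square matrices. The second derivative of $\tr Y^p$ in a symmetric direction $U$ is $p\langle U,k(L,R)U\rangle$, where $k(s,t)=(s^{p-1}-t^{p-1})/(s-t)$. The binary form $k$ is nonnegative, so it is a sum of squares $\sum_jk_j^2$. The second derivative therefore equals $p\sum_j\|k_j(L,R)U\|_2^2$.
\end{proof}

\begin{theorem}[{\bf Strict hierarchy of degrees}]\label{thm:hier}
Let $d\ge2$ be even and let $d<p\le\infty$. Then, for all $n$ and $m$,
\begin{equation}\label{eq:hier}
\frac{c}{d^3}\,\min\Big\{n^{1/d-1/p},\ \frac{n^{1/2-1/p}}{\ell^{3/2}}\Big\}\ \le\ \alpha_{d,m}(B_p^n)\ \le\ n^{1/d-1/p}.
\end{equation}
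In particular:
\begin{enumerate}
\item[{\rm (i)}] Fix $d$ and $\alpha\ge1$. Every $(d,m)$-formulation that approximates the SOS-convex constraint $f_{d+2}(X)\le1$ within the factor $\alpha$ has
\[
m\ge\exp\big(\Omega(n^{d/(3d+6)})\big)\qquad\mbox{as }n\to\infty .
\]
\item[{\rm (ii)}] If $d\ge4$ and $m\le\exp(n^{1/6})$, then the upper bound in \eqref{eq:hier}, which uses one constraint and no auxiliary variables, is optimal up to the factor $Cd^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound follows from $B_p^n\subset n^{1/d-1/p}B_d^n\subset n^{1/d-1/p}B_p^n$. For the lower bound, let $B_p^n\subset K\subset\alpha B_p^n$. Then $n^{1/p}K\supset B_\infty^n$, and every rank-one matrix in $n^{1/p}K$ has spectral norm at most $\alpha n^{1/p}$. Theorem \ref{thm:forced}(i) gives \eqref{eq:hier}.

In (i) we have $p=d+2$, and the first term of the minimum tends to infinity. So, for large $n$, the second term is at most $\alpha d^3/c$. This gives $\ell=\Omega(n^{\frac23(\frac12-\frac1p)})$, which is the stated bound. In (ii) we have $n^{1/2}\ell^{-3/2}\ge cn^{1/4}\ge cn^{1/d}$.
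\end{proof}

For fixed $d$, the set $B_{d+2}^n$ has an exact SDP formulation of polynomial size, by Lemma \ref{lem:sos} and \cite{HN}. The case $d=2$ of the theorem thus shows that, already for one SOS-convex quartic, no second-order cone program of polynomial size can take the place of that SDP.

\begin{remark}[{\bf Existence versus size}]
The set $\{f_{d+2}+f_2/n\le1\}$ lies between $\frac12B_{d+2}^n$ and $B_{d+2}^n$, and its boundary is smooth and positively curved. By \cite[Theorem 1.2]{Sch25} it has an exact second-order cone representation. By Theorem \ref{thm:hier}, every such representation uses $\exp(\Omega(n^{d/(3d+6)}))$ cones.
\end{remark}

\subsection{Orthogonally invariant norms}

Let $\|\cdot\|$ be a norm on $\R^{n\times n}$ that is invariant under left and right multiplication by orthogonal matrices. By von Neumann's theorem, it is a symmetric and monotone norm of the singular values. Let $\varphi(r)$ be the norm of an orthogonal projection of rank $r$, and define
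\[
\theta(t)=\max\{t^{1/2},t^{1/d}\},\qquad
\kappa_d=\max_{1\le r,s\le n}\ \frac{\varphi(s)}{\varphi(r)\,\theta(s/r)} .
\]
Thus $\kappa_d$ measures how far $\varphi(r)$ is from growing at least as fast as $r^{1/d}$ and at most as fast as $r^{1/2}$.

\begin{theorem}[{\bf Best approximation in degree $d$}]\label{thm:inv}
Let $B$ be the unit ball of an orthogonally invariant norm on $\R^{n\times n}$. Then
\[
\frac{c\,\kappa_d}{d^3\ell^{3/2}}\ \le\ \alpha_{d,m}(B)\ \le\ 3(1+\log_2n)^2\,\kappa_d .
\]
The upper bound is achieved by a formulation with one SOS-convex constraint.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $K$ have a $(d,m)$-formulation, with $B\subset K\subset\alpha B$, and fix $r,s$. Put $j=\min\{r,s\}$ and $k=\lfloor\max\{r,s\}/j\rfloor$. Embed $\R^{k\times k}$ in $\R^{n\times n}$ by $\iota(Y)=Y\otimes I_j$, padded with zeros. The set $K'=\iota^{-1}(K)$ has a $(d,m)$-formulation.

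Suppose that $s\le r$. Then $\|\iota(Y)\|\le\varphi(r)\|Y\|_\infty$, so $\varphi(r)K'\supset B_\infty^k$. For $Y$ of rank one, $\|\iota(Y)\|=\varphi(s)\|Y\|_\infty$. Theorem \ref{thm:forced}(i) gives
\[
\alpha\varphi(r)\ge c\,d^{-3}\ell^{-3/2}\,k^{1/d}\varphi(s),\qquad\mbox{where }k\ge r/(2s).
\]

Suppose that $s>r$. For sign vectors $u,v$ we have $\|\iota(uv^T)\|=k\varphi(r)$, so Theorem \ref{thm:forced}(ii) applies to $k\varphi(r)K'$. Averaging over permutations of the singular values shows that $\|\iota(Y)\|\ge\varphi(kr)\|Y\|_1/k$. Also $\varphi(s)\le2\varphi(kr)$, because $s\le2kr$. Hence
\[
\alpha k\varphi(r)\ge c\,d^{-3}\ell^{-3/2}\,k^{1/2}\varphi(s),\qquad\mbox{where }k\le s/r.
\]
In both cases $\alpha\ge c\,d^{-3}\ell^{-3/2}\varphi(s)/(\varphi(r)\theta(s/r))$.

\smallskip
\emph{Upper bound.} Let $\mathcal D$ be the set of powers of two in $[1,n]$, and let $J=|\mathcal D|$. Splitting the singular values into the blocks with indices in $[s,2s)$, $s\in\mathcal D$, we obtain
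\begin{equation}\label{eq:dy}
\max_s\varphi(s)\sigma_s(X)\le\|X\|\le\sum_{s\in\mathcal D}\varphi(s)\sigma_s(X).
\end{equation}
Put $g_r(X)=\big(f_2(\varphi(r)X)+f_d(\varphi(r)X)\big)/r$ and
\[
K=\Big\{\sum_{r\in\mathcal D}X_r\ :\ \sum_{r\in\mathcal D}g_r(X_r)\le2J\Big\}.
\]
The constraint is SOS-convex by Lemma \ref{lem:sos}. Given $X\in B$, let $X_r$ be the part of its singular value decomposition with indices in $[r,2r)$. Then $g_r(X_r)\le2$ by \eqref{eq:dy}, and so $B\subset K$.

Conversely, every matrix $Y$ satisfies $\frac sr(\varphi(r)\sigma_s(Y))^q\le g_r(Y)$ for $q\in\{2,d\}$. Therefore
\[
\varphi(s)\sigma_s(Y)\le\kappa_d\,\theta(s/r)\,\varphi(r)\sigma_s(Y)\le\kappa_d\big(1+g_r(Y)\big).
\]
By \eqref{eq:dy}, $\|Y\|\le J\kappa_d(1+g_r(Y))$. Taking $Y=X_r$ and summing over $r$, we get $K\subset3J^2\kappa_dB$.
\end{proof}

For the Schatten norms, $\kappa_d$ equals $n^{1/p-1/2}$ if $p\le2$, equals $1$ if $2\le p\le d$, and equals $n^{1/d-1/p}$ if $p\ge d$. So, for fixed $p$ and $d$, polynomially many constraints of degree $d$ approximate $B_p^n$ within a polylogarithmic factor if and only if $2\le p\le d$.

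\section{Robust Counterparts \& SDP Relaxations}

\subsection{Polytopic and ellipsoidal data uncertainty}

Consider a robust constraint with the affine parameterization of \cite{JLV},
\begin{equation}\label{eq:rob}
g^{(0)}(x)+\sum_{r=1}^qv^{(r)}g^{(r)}(x)\le0\qquad\forall v\in\mathcal V,
\end{equation}
where the $g^{(r)}$ are convex polynomials of degree at most $d$.

In the polytopic case, $\mathcal V=\{v\ge0:Av=b\}$ is nonempty and compact. By linear programming duality, \eqref{eq:rob} holds if and only if there is $\lambda$ with
\[
g^{(0)}(x)+b^T\lambda\le0,\qquad g^{(r)}(x)\le(A^T\lambda)_r,\quad r=1,\ldots,q.
\]
In the restricted ellipsoidal case, $\mathcal V=\{(v',v'')\in\R_+^t\times\R^{q-t}:|v'|\le1,\ |v''|\le1\}$, and $g^{(r)}$ is affine for $r>t$. Then \eqref{eq:rob} holds if and only if there are $y,\mu_1,\mu_2$ with
\[
g^{(0)}(x)+\mu_1+\mu_2\le0,\quad g^{(r)}(x)\le y_r\ \ (r\le t),\quad|y|\le\mu_1,\quad|(g^{(r)}(x))_{r>t}|\le\mu_2 .
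\]
In both cases \eqref{eq:rob} has a $(d,q+3)$-formulation. All our lower bounds therefore apply to systems of such robust constraints, with $m=\sum_i(q_i+3)$. In particular, the robust classes of \cite{JLV} form a strict hierarchy in the degree. The next two examples lie beyond every level of it.

\begin{example}[{\bf A quadratic constraint under ellipsoidal uncertainty}]
The constraint
\[
|Xv|^2\le1\qquad\forall v\in\R^n\mbox{ with }|v|\le1
\]
is a robust convex quadratic constraint in $X$ of the kind treated in \cite{BN98}. It defines $B_\infty^n$ and is equivalent to one linear matrix inequality of order $2n$. By Theorem \ref{thm:hier}, its best approximation factor in fixed degree $d\ge4$, with at most $\exp(n^{1/6})$ constraints, is $\Theta(n^{1/d})$. A constant factor with polynomially many constraints requires $d=\Omega(\log n/\log\log n)$, and $d=O(\log n)$ is enough.
\end{example}

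\begin{example}[{\bf A linear constraint under spectral norm uncertainty}]
The constraint $\langle U,X\rangle\le1$, imposed for all $U\in B_\infty^n$, defines $B_1^n$. The quadratic constraint $f_2(X)\le1$ approximates it within the factor $\sqrt n$. By Theorem \ref{thm:inv},
\[
\alpha_{d,m}(B_1^n)\ge c\sqrt n/(d^3\ell^{3/2}).
\]
So degree $n^{o(1)}$ and $\exp(n^{o(1)})$ constraints do not improve the exponent $1/2$.
\end{example}

\subsection{The cut polytope}

Let $\mathrm{CUT}_n$ be the convex hull of the matrices $xx^T$, $x\in\{\pm1\}^n$. Its SDP relaxation consists of the positive semidefinite matrices with unit diagonal.

\begin{corollary}[{\bf The cut polytope and its SDP relaxation}]\label{cor:cut}
Let $\alpha\ge0$, and suppose that a set $K$ with
\[
\mathrm{CUT}_{2n}\subset K\subset\{X=X^T:\ X_{jj}=1\mbox{ for all }j,\ X\succeq-\alpha I\}
\]
has a $(d,m)$-formulation. Then $\log(em)\ge c\,n^{1/3}d^{-2}(1+\alpha)^{-2/3}$.
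\end{corollary}

\begin{proof}
Project $K$ onto the upper right $n\times n$ block $Y$. The image satisfies the hypothesis of Theorem \ref{thm:forced}(ii). Since $X+\alpha I$ is positive semidefinite with trace $2n(1+\alpha)$, we have $\|Y\|_1\le n(1+\alpha)$ on the image. The bound follows.
\end{proof}

The \emph{integrality gap} of a set $K\supset\mathrm{CUT}_n$ is the supremum, over graphs on $\{1,\ldots,n\}$ with nonempty edge set $\mathcal E$, of the ratio of $\sup_{X\in K}\sum_{jk\in\mathcal E}(1-X_{jk})/2$ to the size of a maximum cut. The constraints $|X_{jk}|\le1$ give a gap of at most $2$, and the SDP relaxation gives a gap below $1.14$ \cite{GW}.

A \emph{Sherali--Adams point of level $t\ge2$} on a finite set $U$ is a family of numbers $\mu_S$, for $S\subset U$ with $|S|\le t$, such that $\mu_\emptyset=1$ and $\sum_{S\subset R}\mu_S\chi_S\ge0$ whenever $R\subset U$ and $|R|\le t$. These conditions imply $|\mu_S|\le1$. We use the following result of Charikar, Makarychev and Makarychev \cite{CMM}. For all $\eta>0$ and $t$, there is a graph $(U,\mathcal E)$ whose cuts have at most $(\frac12+\eta)|\mathcal E|$ edges and which has a Sherali--Adams point of level $t$ with
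\begin{equation}\label{eq:sa}
\sum_{jk\in\mathcal E}\frac{1-\mu_{\{j,k\}}}2\ge(1-\eta)|\mathcal E|.
\end{equation}
The proof below combines Theorem \ref{thm:local} with the random planting idea of \cite{CLRS}.

\begin{theorem}[{\bf Max-Cut in fixed degree}]\label{thm:maxcut}
Fix $d$ and an integer $t\ge2$. Suppose that, for each $n$, the set $K_n\supset\mathrm{CUT}_n$ has a $(d,n^t)$-formulation. Then the integrality gap of $K_n$ is at least $2-o(1)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$, take $(U,\mathcal E)$ and $\mu$ as above, and put $\delta=\eta2^{-|U|}$. Write $K_n=\pi(F)$. Choose $z(x)\in F$ with $\pi(z(x))=xx^T$ for $x\in\{\pm1\}^n$, and apply Theorem \ref{thm:local}.

For each constraint $i$, let $J_i$ be the union of the sets $S$ with $1\le|S|\le t$ for which $H_i(\hat z(S))>\delta$ or $N_i(\hat z(S))>\delta$. Parts (ii) and (iii) of Theorem \ref{thm:local}, together with (F4), give
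\[
\sum_{1\le|S|\le t}H_i(\hat z(S))^2=O(\log^tn),\qquad\sum_{1\le|S|\le t}N_i(\hat z(S))^d=O(1),
\]
uniformly in $i$. Hence $|J_i|=O(\log^tn)$. Embed $U$ in $\{1,\ldots,n\}$ uniformly at random. For each $i$, the probability that $|U\cap J_i|>t$ is $O((|J_i|/n)^{t+1})=o(n^{-t})$. For large $n$ we can therefore fix an embedding with $|U\cap J_i|\le t$ for all $i$.

Define
\[
\tilde z=\sum_{S\subset U,\ |S|\le t}\mu_S\hat z(S),\qquad z^i=\sum_{S\subset U\cap J_i}\mu_S\hat z(S),\qquad h^i=\tilde z-z^i .
\]
The point $z^i$ is the mean of $z$ under the probability density $\sum_{S\subset U\cap J_i}\mu_S\chi_S$, so $z^i\in Q$. Every set $S$ that occurs in $h^i$ is nonempty and not contained in $J_i$. So $h^i\in V$, $H_i(h^i)\le\eta$ and $N_i(h^i)\le\eta$. For every $i$ we can write
\[
w:=(1-\eta)\tilde z+\eta z^*=(1-\eta)z^i+\eta\Big(z^*+\frac{1-\eta}{\eta}\,h^i\Big).
\]
By Theorem \ref{thm:local}(i), the right side is a convex combination of two points that satisfy the $i$th constraint. Thus $w\in F$.

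For distinct $j,k\in U$, the $(j,k)$ entry of $\pi(\tilde z)$ is $\mu_{\{j,k\}}$. Also $\pi(z^*)\in\mathrm{CUT}_n$. By \eqref{eq:sa}, the matrix $\pi(w)\in K_n$ has value at least $(1-\eta)^2|\mathcal E|$ on the embedded graph. The integrality gap is therefore at least $(1-\eta)^2/(\frac12+\eta)$ for all large $n$. As $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion}

We have shown that each increase of the degree by two adds SOS-convex constraints which convex programs of the lower degree cannot approximate in polynomial size. We have also shown that no fixed degree reaches the expressive power of semidefinite programming. The passage from second-order cone programs to SDPs in robust SOS-convex optimization is therefore unavoidable. All the bounds come from the type and cotype of convex polynomials, which do not depend on the number of variables.

The approximation factors in Section 3 are optimal up to the stated terms, but we do not claim that the exponents of $n$ in the bounds on $\log m$ are optimal. Our arguments use the convexity of each polynomial on the whole space, and they do not cover polynomials that are convex only on the feasible set. For linear programs, Theorem \ref{thm:maxcut} is known in a weakly exponential form \cite{KMR}. Whether that form holds in every fixed degree remains open.

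\end{document}
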